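# A Short Proof of the Eldar–Merhav Minimax Regret Theorem for Linear Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the linear estimation of a random vector $\mathbf{x}$ from $\mathbf{y}=\mathbf{H}\mathbf{x}+\mathbf{w}$, where $\mathbf{H}$ is known and has full column rank, and the noise $\mathbf{w}$ is uncorrelated with $\mathbf{x}$ and has a known positive definite covariance $\mathbf{C}_w$. The covariance of $\mathbf{x}$ is diagonal in a fixed eigenbasis of $\mathbf{H}^*\mathbf{C}_w^{-1}\mathbf{H}$, and each of its eigenvalues is only known to lie in a given interval. For this model, Eldar and Merhav found the linear estimator that minimizes the worst-case *regret*, the excess of its mean-squared error (MSE) over that of the best linear estimator for the true covariance. We give a two-step proof of their theorem. First, every vertex of the uncertainty box is a worst case for their estimator. Second, because the MSE is affine in the covariance, any other linear estimator does worse at one of these vertices. The proof needs no reduction to diagonal estimators, no duality or minimax theorem, and no solution of a scalar minimax problem. It also yields uniqueness, the minimax value, and a quadratic lower bound on the cost of using any other linear estimator.

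## 1 Introduction

Linear minimum MSE (MMSE) estimation, which goes back to Wiener [1], requires the second-order statistics of the signal and the noise. When these are uncertain, the traditional remedy is to minimize the largest MSE over the uncertainty set. The solution is typically the MMSE estimator designed for a least favorable member of that set [2, 3], and it can be quite pessimistic.

Eldar and Merhav [4, 5] proposed minimizing the largest regret instead. Their main result [4, Theorem 3] gives the optimal linear estimator in closed form when the signal covariance has the eigenvectors of $\mathbf{H}^*\mathbf{C}_w^{-1}\mathbf{H}$ and its eigenvalues range over a box. Later work treats the ratio of the two MSEs [6], uncertain noise statistics [7], and Wasserstein uncertainty sets [8].

The proof in [4] narrows down the estimator in stages. A projection argument reduces it to an $m\times m$ matrix, where $m$ is the length of $\mathbf{x}$. Strict convexity and invariance under sign changes then make this matrix diagonal. The $\mathcal{S}$-procedure turns each of the resulting scalar problems into a matrix inequality, which is finally solved through a system of three nonlinear equations.

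One simplification is known. The regret is convex in the covariance (see, *e.g.*, [8]), so only the endpoints of each interval matter. As we recall, this observation is used in the work that followed [4], and [7] presents a simplified derivation covering the present model. We could not consult the texts of [5] and [7], so our step-by-step comparison is with [4]. The endpoint observation can replace the $\mathcal{S}$-procedure, but it still leaves the reduction to diagonal estimators and the scalar minimax problems.

In this paper, we remove both of these steps. We apply convexity to just one estimator, the claimed solution, and then compare it with an arbitrary matrix. In this comparison the nonlinear term of the regret cancels. What remains is an affine function that is positive at one point of the box, and therefore at a vertex. The principle behind this is classical: a Bayes rule is minimax if its risk is maximal on the support of the prior [9], [10, Sec. 5.1]. Priors on the unknown variance also appear in [4, Sec. 7], in the study of nonlinear scalar estimators. Our contribution is the proof, in which the prior never has to be constructed. The theorem and the estimator are due to Eldar and Merhav.

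Section 2 sets up the model and derives the standard MMSE formulas, so that no outside result is needed. The theorem is proved in Section 3 and illustrated in Section 4.

## 2 Problem Formulation

Vectors and matrices may be real or complex. We write $(\cdot)^*$ for the conjugate transpose, $\mathrm{Tr}$ for the trace, and $\mathrm{diag}(a_i)$ for the diagonal matrix with entries $a_1,\ldots,a_m$.

The observations are

$$\mathbf{y}=\mathbf{H}\mathbf{x}+\mathbf{w}, \tag{1}$$

where $\mathbf{H}$ is a known $n\times m$ matrix of rank $m$. The vectors $\mathbf{x}$ and $\mathbf{w}$ are uncorrelated and have zero mean, and the covariance $\mathbf{C}_w>0$ of $\mathbf{w}$ is known. Fix an eigendecomposition

$$\mathbf{H}^*\mathbf{C}_w^{-1}\mathbf{H}=\mathbf{V}\,\mathrm{diag}(\lambda_i)\,\mathbf{V}^*,\qquad \lambda_i>0,$$

with $\mathbf{V}$ unitary, and let $\mathbf{v}_i$ be the columns of $\mathbf{V}$. The signal covariance is

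$$\mathbf{C}_x=\mathbf{V}\,\mathrm{diag}(\delta_i)\,\mathbf{V}^*,\qquad \boldsymbol{\delta}\in\mathcal{B}=[l_1,u_1]\times\cdots\times[l_m,u_m], \tag{2}$$

where the bounds $0\le l_i\le u_i$ are known. A *vertex* of $\mathcal{B}$ is a point with $\delta_i\in\{l_i,u_i\}$ for every $i$.

Let $\mathbf{G}$ be any $m\times n$ matrix. The error of the estimator $\hat{\mathbf{x}}=\mathbf{G}\mathbf{y}$ is $\mathbf{G}\mathbf{w}-(\mathbf{I}-\mathbf{G}\mathbf{H})\mathbf{x}$, so its MSE is

$$\mathcal{E}(\boldsymbol{\delta},\mathbf{G})=\mathrm{Tr}(\mathbf{G}\mathbf{C}_w\mathbf{G}^*)+\sum_{i=1}^m\delta_i\,\|(\mathbf{I}-\mathbf{G}\mathbf{H})\mathbf{v}_i\|^2. \tag{3}$$

In particular, *the MSE is affine in $\boldsymbol{\delta}$ for every $\mathbf{G}$.*

For known $\boldsymbol{\delta}$, the MMSE estimator and its familiar properties are

$$\mathbf{G}_{\boldsymbol{\delta}}=\mathbf{V}\,\mathrm{diag}\Big(\frac{\delta_i}{1+\lambda_i\delta_i}\Big)\mathbf{V}^*\mathbf{H}^*\mathbf{C}_w^{-1},\qquad (\mathbf{I}-\mathbf{G}_{\boldsymbol{\delta}}\mathbf{H})\mathbf{v}_i=\frac{\mathbf{v}_i}{1+\lambda_i\delta_i}, \tag{4}$$

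$$\mathcal{E}(\boldsymbol{\delta},\mathbf{G})=\sum_{i=1}^m\frac{\delta_i}{1+\lambda_i\delta_i}+\mathrm{Tr}\big((\mathbf{G}-\mathbf{G}_{\boldsymbol{\delta}})\mathbf{C}_y(\mathbf{G}-\mathbf{G}_{\boldsymbol{\delta}})^*\big), \tag{5}$$

where $\mathbf{C}_y=\mathbf{H}\mathbf{C}_x\mathbf{H}^*+\mathbf{C}_w$. The second identity in (4) follows by multiplying out. To check (5), note that

$$\mathbf{H}^*\mathbf{C}_w^{-1}\mathbf{C}_y=\mathbf{V}\,\mathrm{diag}(1+\lambda_i\delta_i)\,\mathbf{V}^*\mathbf{H}^*,$$

so that $\mathbf{G}_{\boldsymbol{\delta}}\mathbf{C}_y=\mathbf{C}_x\mathbf{H}^*$. Thus the error $\mathbf{G}_{\boldsymbol{\delta}}\mathbf{y}-\mathbf{x}$ is uncorrelated with $\mathbf{y}$, and its mean square is $\mathrm{Tr}((\mathbf{I}-\mathbf{G}_{\boldsymbol{\delta}}\mathbf{H})\mathbf{C}_x)$, which is the sum in (5). Adding the uncorrelated term $(\mathbf{G}-\mathbf{G}_{\boldsymbol{\delta}})\mathbf{y}$ to this error gives (5).

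Since $\mathbf{C}_y>0$, it follows from (5) that $\mathbf{G}_{\boldsymbol{\delta}}$ is the unique minimizer of $\mathcal{E}(\boldsymbol{\delta},\cdot)$. The regret is therefore

$$\mathcal{R}(\boldsymbol{\delta},\mathbf{G})=\mathcal{E}(\boldsymbol{\delta},\mathbf{G})-\min_{\mathbf{G}'}\mathcal{E}(\boldsymbol{\delta},\mathbf{G}')=\mathcal{E}(\boldsymbol{\delta},\mathbf{G})-\sum_{i=1}^m\frac{\delta_i}{1+\lambda_i\delta_i}. \tag{6}$$

When $\mathbf{C}_x$ is invertible, the last sum equals the expression $\mathrm{Tr}((\mathbf{H}^*\mathbf{C}_w^{-1}\mathbf{H}+\mathbf{C}_x^{-1})^{-1})$ used in [4]. The form (6) also covers singular $\mathbf{C}_x$.

## 3 Minimax Regret

**Theorem 1 (Minimax regret estimator [4, Theorem 3]).** *Under the model (1)–(2), the problem*

$$\min_{\mathbf{G}}\max_{\boldsymbol{\delta}\in\mathcal{B}}\mathcal{R}(\boldsymbol{\delta},\mathbf{G}),$$

*where $\mathbf{G}$ ranges over all $m\times n$ matrices, has the unique solution*

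$$\widehat{\mathbf{G}}=\mathbf{V}\,\mathrm{diag}(c_i)\,\mathbf{V}^*\mathbf{H}^*\mathbf{C}_w^{-1},\qquad c_i=\frac{1}{\lambda_i}\left(1-\frac{1}{\sqrt{(1+\lambda_i\zeta_i)^2-\lambda_i^2\epsilon_i^2}}\right), \tag{7}$$

*with $\zeta_i=(u_i+l_i)/2$ and $\epsilon_i=(u_i-l_i)/2$.*

*Proof.* The square root in (7) is the geometric mean $p_i=\sqrt{(1+\lambda_il_i)(1+\lambda_iu_i)}$. It therefore equals $1+\lambda_i\xi_i$ for some $\xi_i\in[l_i,u_i]$. Then $c_i=\xi_i/(1+\lambda_i\xi_i)$, so that $\widehat{\mathbf{G}}=\mathbf{G}_{\boldsymbol{\xi}}$ is the MMSE estimator for the point $\boldsymbol{\xi}\in\mathcal{B}$.

We first show that *every vertex is a worst case for $\widehat{\mathbf{G}}$*. By (3), (4) and (6),

$$\mathcal{R}(\boldsymbol{\delta},\widehat{\mathbf{G}})=\mathrm{Tr}(\widehat{\mathbf{G}}\mathbf{C}_w\widehat{\mathbf{G}}^*)+\sum_{i=1}^m h_i(\delta_i),\qquad h_i(t)=\frac{t}{p_i^2}-\frac{t}{1+\lambda_it}. \tag{8}$$

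Each $h_i$ is convex for $t\ge0$, and

$$h_i(l_i)=h_i(u_i)=-\frac{\lambda_il_iu_i}{p_i^2}. \tag{9}$$

Hence the maximum $R$ of (8) over $\mathcal{B}$ is attained at every vertex.

We next show that *any $\mathbf{G}\neq\widehat{\mathbf{G}}$ does worse at some vertex*. The difference

$$D(\boldsymbol{\delta})=\mathcal{R}(\boldsymbol{\delta},\mathbf{G})-\mathcal{R}(\boldsymbol{\delta},\widehat{\mathbf{G}})=\mathcal{E}(\boldsymbol{\delta},\mathbf{G})-\mathcal{E}(\boldsymbol{\delta},\widehat{\mathbf{G}})$$

is affine in $\boldsymbol{\delta}$ by (3), so it attains its maximum over $\mathcal{B}$ at a vertex $\boldsymbol{\delta}'$. Moreover, $D(\boldsymbol{\xi})>0$, because $\widehat{\mathbf{G}}$ is the unique MMSE estimator for $\boldsymbol{\xi}$. Therefore

$$\mathcal{R}(\boldsymbol{\delta}',\mathbf{G})=R+D(\boldsymbol{\delta}')\ge R+D(\boldsymbol{\xi})>R. \tag{10}$$

This proves the theorem. □

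The identity $\widehat{\mathbf{G}}=\mathbf{G}_{\boldsymbol{\xi}}$, with which the proof begins, is Corollary 4 of [4]. The remaining lines give the minimax value and quantify the uniqueness.

**Corollary 2.** *Under the assumptions of Theorem 1, and with $p_i$ and $\xi_i$ as in its proof, the minimax regret is*

$$R=\sum_{i=1}^m\frac{2(\zeta_i-\xi_i)}{p_i^2}. \tag{11}$$

*Furthermore, every $m\times n$ matrix $\mathbf{G}$ satisfies*

$$\max_{\boldsymbol{\delta}\in\mathcal{B}}\mathcal{R}(\boldsymbol{\delta},\mathbf{G})\ge R+\mathrm{Tr}\big((\mathbf{G}-\widehat{\mathbf{G}})\widehat{\mathbf{C}}_y(\mathbf{G}-\widehat{\mathbf{G}})^*\big), \tag{12}$$

*where $\widehat{\mathbf{C}}_y=\mathbf{H}\mathbf{V}\,\mathrm{diag}(\xi_i)\,\mathbf{V}^*\mathbf{H}^*+\mathbf{C}_w$.*

*Proof.* Since $\mathcal{R}(\boldsymbol{\xi},\widehat{\mathbf{G}})=0$ and $h_i(\xi_i)=-\lambda_i\xi_i^2/p_i^2$, equations (8) and (9) give

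$$R=\sum_{i=1}^m\big(h_i(l_i)-h_i(\xi_i)\big)=\sum_{i=1}^m\frac{\lambda_i(\xi_i^2-l_iu_i)}{p_i^2}.$$

Expanding $(1+\lambda_i\xi_i)^2=(1+\lambda_il_i)(1+\lambda_iu_i)$ shows that $\lambda_i(\xi_i^2-l_iu_i)=2(\zeta_i-\xi_i)$, which yields (11). By (5), the trace in (12) is $D(\boldsymbol{\xi})$, so (12) follows from (10). □

Each term of (11) agrees with the value $\hat t$ in [4, Eq. (77)], except that $\hat t$ is printed there with the opposite sign. The estimator is not affected by this sign.

The proof also shows how (7) can be found without knowing it in advance. The contribution of the $i$th eigenvalue to the MMSE is the concave function $f_i(t)=t/(1+\lambda_it)$. By (3) and (4), the MSE of the estimator designed for $\boldsymbol{\xi}$ has slope $f_i'(\xi_i)$ in $\delta_i$. When $l_i<u_i$, the two endpoints thus have equal regret exactly when the tangent at $\xi_i$ is parallel to the chord:

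$$\frac{1}{(1+\lambda_i\xi_i)^2}=\frac{f_i(u_i)-f_i(l_i)}{u_i-l_i}=\frac{1}{(1+\lambda_il_i)(1+\lambda_iu_i)}.$$

This is the source of the geometric mean.

## 4 Example

Let $y=x+w$ be a real scalar, with noise variance $1$ and signal variance $\delta\in[0,3]$. The MSE of $\hat x=gy$ is the line $g^2+(1-g)^2\delta$, and the regret is its height above the curve $\delta/(1+\delta)$.

Here $p=2$, $\xi=1$ and $\hat g=1/2$. The corresponding line $(1+\delta)/4$ touches the curve at $\delta=1$ and lies $1/4$ above it at both endpoints. The line of any other gain is higher than this tangent at $\delta=1$, and so it is also higher at $\delta=0$ or at $\delta=3$. The minimax regret is therefore $1/4$, in agreement with (11). By comparison, the gain $3/5$ designed for the midpoint has worst-case regret $9/25$, and the gain $3/4$ designed for the upper endpoint has worst-case regret $9/16$.

## 5 Conclusion

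We proved the minimax regret theorem of Eldar and Merhav under its original assumptions. The proof rests on two properties of their estimator: it is the MMSE estimator for a point of the uncertainty box, and its regret is maximal at all the vertices. Since the MSE is affine in the covariance, these properties exclude every other linear estimator at once.

The second property depends on the shared eigenvectors in (2). Whether a comparably short argument exists for uncertainty sets without this structure is a natural question for further study.

## References

[1] N. Wiener, *Extrapolation, Interpolation, and Smoothing of Stationary Time Series*, New York, NY: Wiley, 1949.

[2] S. A. Kassam and H. V. Poor, "Robust techniques for signal processing: A survey," *Proc. IEEE*, vol. 73, pp. 433–481, Mar. 1985.

[3] S. Verdú and H. V. Poor, "On minimax robustness: A general approach and applications," *IEEE Trans. Inform. Theory*, vol. IT-30, pp. 328–340, Mar. 1984.

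[4] Y. C. Eldar and N. Merhav, "A competitive minimax approach to robust estimation in linear models," CCIT Report 422, Technion, May 2003.

[5] Y. C. Eldar and N. Merhav, "A competitive minimax approach to robust estimation of random parameters," *IEEE Trans. Signal Processing*, vol. 52, pp. 1931–1946, July 2004.

[6] Y. C. Eldar and N. Merhav, "Robust linear estimation under a minimax MSE-ratio criterion," CCIT Report 449, Technion, Oct. 2003.

[7] Y. C. Eldar, "Robust competitive estimation with signal and noise covariance uncertainties," *IEEE Trans. Inform. Theory*, vol. 52, no. 10, Oct. 2006.

[8] S. Nietert and D. Kuhn, "Regret-optimal Wasserstein-robust linear regression," arXiv:2610.42109, 2026.

[9] J. L. Hodges, Jr. and E. L. Lehmann, "Some problems in minimax point estimation," *Ann. Math. Statist.*, vol. 21, pp. 182–197, 1950.

[10] E. L. Lehmann and G. Casella, *Theory of Point Estimation*, 2nd ed., New York, NY: Springer, 1998.
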